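# The Limits of CFedAvg: Two Square-Root Laws for Error Feedback with Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning saves communication by taking $K$ local steps per round and by compressing each message. The CFedAvg algorithm of Yang, Liu and Bentley combines the two through error feedback, for any compressor whose signal-to-noise ratio (SNR) is at least $\gamma$. Its analysis shrinks the local learning rate like $1/K$, so the deterministic term of its rate remains $\mathcal O(1/T)$ after $T$ rounds.

We determine how far larger local learning rates and better servers can improve this term. For smooth non-convex losses, identical noiseless workers and $\gamma\ge2$, the optimal squared gradient norm is
$$\Theta\Big(\frac{1}{K+T\min\{K,\sqrt{\gamma K}\}}\Big),$$
compared with $\Theta(1/(KT))$ without compression. We then let the number of local steps fluctuate by up to $J$ and find a threshold at $J\asymp\sqrt{\gamma K}$. Above it, the guarantee never improves on that of the first round. This holds for classical error feedback, EF21, EControl and every other monotone linear feedback rule. Below it, EF21 recovers the uncompressed rate, up to a logarithm and an error floor that vanishes away from the threshold. Both lower bounds hold for all deterministic servers and all zero-respecting randomized servers.

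## 1 Introduction

In federated learning (FL), many workers train one model on data that stay on their devices, while a server coordinates them [2]. The uplink is often the bottleneck, and there are two standard remedies. A worker can take several local gradient steps between messages, and it can compress each message.

Yang, Liu and Bentley [1] combine these remedies in CFedAvg. Each of $m$ workers takes $K$ local steps, adds its stored compression error to the model change, and sends the sum through an SNR-constrained compressor. They state an $\mathcal O(1/\sqrt{mKT}+1/T)$ rate and draw two practical conclusions. First, the effect of compression does not build up with $K$ [1, Remark 2]. Second, the number of local steps may be decided ad hoc, for instance by a time-out [1, Remark 6].

Both conclusions rest on the condition $\eta_L\le1/(8LK)$, where $\eta_L$ is the local learning rate and $L$ is the smoothness constant. Under this condition a whole round moves the model no farther than about one gradient step, so the $1/T$ term does not improve with $K$. If instead $\eta_L=1/L$, identical noiseless workers without compression simply run gradient descent and attain $\mathcal O(1/(KT))$. This raises a first question: *how many of the $K$ local steps survive compression with error feedback?*

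Large local learning rates also make the endpoint of a round sensitive to when the worker stops. This raises a second question: *how much can the number of local steps fluctuate before error feedback fails?*

We answer both questions, allowing the server unlimited memory and computation. For $\eta_L=1/L$, our contributions are as follows.

- **Useful local steps.** With the workers of CFedAvg, a round is worth at most $\mathcal O(\sqrt{\gamma K})$ gradient steps in the long run. For $\gamma\ge2$, a server that repeats its broadcast and averages the replies attains the optimal $\Theta(\min\{K,\sqrt{\gamma K}\})$.
- **Tolerable fluctuation.** If the number of local steps can vary adversarially by $C\sqrt{\gamma K}$, no monotone linear feedback rule converges. For Top-$k$ compression, a variation of $C\sqrt K$ steps suffices, which is a vanishing fraction of $K$.
- **Sharpness.** Below this threshold, EF21 attains the uncompressed rate up to a logarithm and a small floor. This also separates EF21 polynomially from classical error feedback with a single noiseless worker.

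Section 2 reviews related work and Section 3 introduces the model. Section 4 presents the results and the proof ideas, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Related Work

**Local Steps:** Lower bounds for FedAvg [3, 4] trace the loss from local steps to gradient noise or data heterogeneity. Our instances have neither. Dividing an update by its number of local steps is used in [1] and in FedNova [5].

**Compression and Error Feedback:** Error feedback (EF) goes back to Seide et al. [6], and EF21 [7] and EControl [8] are later variants. Qsparse-local-SGD [9], CFedAvg [1] and Fed-EF [10] combine EF with local steps at small local learning rates. Biased compression without feedback can diverge on heterogeneous data [11]. Smirnova and Kravatskiy [12] use a periodic field to make EF21 applied to Muon directions diverge. Berg Thomsen et al. [13] give tight analyses for one worker taking one step per round on a strongly convex loss, where EF and EF21 have identical optimal rates. They treat several workers in [14].

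**Lower Bounds under Compression:** The closest result is due to Huang et al. [15]. For zero-respecting algorithms with $T$ rounds and $T$ gradient queries per worker, they prove a lower bound with compression term $\Omega(1/(\delta T))$, where $\delta=1-1/\gamma$. Their workers are more general than ours. However, their bound does not involve local steps, and for $\gamma\ge2$ it charges only a constant factor for compression. Tyurin [16] proves lower bounds that account for per-coordinate communication times. We know of no earlier bound in which the cost of compression with error feedback grows with $K$.

**Techniques:** We use the chain function and the resisting rotation of Carmon et al. [17, 18]. Our periodic coupling resembles the Prandtl–Tomlinson model of friction. We build a smooth function along a fractal curve in the spirit of Whitney [19], using the theorems of Assouad [20] and Whitney–Glaeser [21]. Our rule for choosing step counts is a form of Blackwell's strategy [22]. Averaging the replies to a constant input is the classical sigma-delta decoder [23].

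## 3 System Model, Problem Formulation, and Preliminaries

### 3.1 System Model and Problem Formulation

The goal is to find a near-stationary point of $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$, where $F_i$ is the loss of worker $i$. The initial model is $x_0=0$, and $f(0)-\inf f\le\Delta$.

Fix a local learning rate $\eta_L\in(0,1/L]$ and integers $K\ge1$ and $0\le J\le K$. In round $t=0,\dots,T-1$, the server broadcasts $x_t$ and requests $\bar K_t^i\in[K,2K]$ steps from worker $i$. The worker actually performs
$$K_t^i\in[\bar K_t^i,\ \bar K_t^i+J]$$
steps and reports this number. The environment chooses $K_t^i$, possibly using the past. Thus $J=0$ means that the server controls the step counts. We define the *horizon* and the *jitter* by
$$\tau=\eta_LLK,\qquad \tau_J=\eta_LLJ .$$
The analysis in [1] assumes $\tau\le1/8$.

Let $x_{t,k}^i$ denote the local iterates, with $x_{t,0}^i=x_t$. We measure progress by
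$$M_T=\min_{t<T,\ i\in[m],\ 0\le k\le K_t^i}\|\nabla f(x_{t,k}^i)\|^2 .$$
A lower bound on $M_T$ that holds surely also bounds the quantity $\min_t\mathbb E\|\nabla f(x_t)\|^2$ used in [1]. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 3.2 SNR-Constrained Compressors

**Definition 1** (SNR Constraint [1]). A possibly random map $\mathcal C$ has SNR $\gamma>1$ if $\mathbb E\|\mathcal C(p)-p\|^2\le\|p\|^2/\gamma$ for all $p$. Each call uses fresh randomness.

## 4 The Limits of Error Feedback with Local Steps

Section 4.1 specifies the algorithms, Section 4.2 states the results, and Section 4.3 outlines the proofs.

### 4.1 The Algorithmic Framework

A round has three stages. We omit the worker index when it is clear.

1. *Local computation.* The worker takes $K_t$ stochastic gradient steps from $x_t$ and forms $g_t=(x_{t,K_t}-x_t)/K_t$.

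2. *Feedback and compression.* The worker sends $\tilde\Delta_t=\mathcal C(p_t)$, where
$$p_t=\sum_{r\le t}a_{t,r}\,g_r+\sum_{r<t}b_{t,r}\,\tilde\Delta_r,\qquad 0\le a_{t,0}\le\dots\le a_{t,t}. \tag{1}$$
The scalar coefficients are fixed in advance. We call (1) a *monotone linear feedback rule*.

3. *Global update.* The server chooses its next broadcast and requests from everything it has received. We call it *admissible* if it is deterministic, or if it is randomized and zero-respecting. Zero-respecting means that $x_t$ vanishes on every coordinate on which all earlier messages vanish.

Rule (1) asks only that newer updates weigh at least as much as older ones. It includes the following rules, with memories initialized at zero:

- **EF**, the rule of CFedAvg: $p_t=g_t+e_t$ and $e_{t+1}=p_t-\tilde\Delta_t$.
- **EF21:** $p_t=g_t-\hat g_{t-1}$, where $\hat g_t=\sum_{r\le t}\tilde\Delta_r$.
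- EF with a decaying memory, EF21 with momentum, and EControl.

Admissible servers include that of CFedAvg, with any global learning rate, as well as momentum and Adam-type servers. Our upper bounds use the following one.

> **Algorithm 1: The Holding Server.** Set $z_0=0$. For epochs $j=0,1,\dots$:
> 1. Broadcast $z_j$ for $R$ consecutive rounds with the same request, and read the messages of worker 1.
> 2. For EF, set $z_{j+1}=z_j+\frac KR\sum_t\tilde\Delta_t$, summing over the epoch.
> 3. For EF21, set $z_{j+1}=z_j+K_t\hat g_t$, where $t$ is the last round of the epoch.

### 4.2 Main Theoretical Results

We work under the assumptions of [1].

**Assumption 1.** Each $F_i$ is $L$-smooth, that is, $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** Stochastic gradients are unbiased and have variance at most $\sigma_L^2$.

**Assumption 3.** $\|\nabla F_i(x)-\nabla f(x)\|\le\sigma_G$ for all $i$ and $x$.

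An *instance* consists of a dimension, losses satisfying these assumptions, a compressor with SNR $\gamma$, and a rule for choosing the $K_t^i$. Our hard instances have $\sigma_L=\sigma_G=0$ and a deterministic compressor. The lower bounds therefore hold for every $m$, $\sigma_L$ and $\sigma_G$.

Both lower bounds rest on the following lemma. It slows gradient descent on any function $H$ and makes auxiliary coordinates move much farther than the original ones.

**Lemma 1** (Gears). *Let $H:\mathbb R^D\to\mathbb R$ be $\ell$-smooth and bounded below. Let $G,P>0$, $\rho\in(0,1]$, $\mu=\rho^2/(1+\rho^2)$ and $\Lambda\ge\ell+4\pi G/P$. For $w,s\in\mathbb R^D$, define*
$$\phi(w,s)=H(w)+\sum_{j=1}^DW(w_j-\rho s_j),\qquad W(b)=\frac{GP}{2\pi}\Big(1-\cos\frac{2\pi b}{P}\Big).$$

*(a) The function $\phi$ is $\Lambda$-smooth, $\phi(0)-\inf\phi=H(0)-\inf H$, and $\|\nabla\phi(w,s)\|^2\ge\mu\|\nabla H(w)\|^2$.*

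*(b) Let $(w^k,s^k)$ be gradient descent on $\phi$ from any point, with step size $h\le1/\Lambda$. Put $v^k=-h\sum_{l<k}\nabla H(w^l)$. If $\|\nabla H(w^l)\|_\infty\le G$ for all $l<k$, then*
$$w^k-w^0=\mu v^k+(1-\mu)\beta,\qquad \rho(s^k-s^0)=\mu v^k-\mu\beta \tag{2}$$
*for some $\beta$ with $\|\beta\|_\infty\le P$.*

**1) Local Steps Controlled by the Server.** We begin with $J=0$.

**Theorem 1** (Lower Bound for EF). *Let the workers use EF and let $J=0$. For every $T\ge1$ and every admissible server, there is an instance on which*
$$M_T\ge c\,\frac{L\Delta}{\max\{1,\tau\}}\,\min\Big\{1,\ \frac{1+\sqrt{\tau/\gamma}}{T}\Big\}.$$

**Theorem 2** (Upper Bound for EF). *Let the workers use EF, with $J=0$, $\sigma_L=0$ and $\tau\ge1$. Run Algorithm 1 with request $K$ and $R=\lceil25\sqrt\tau/(\sqrt\gamma-1)\rceil$. On every instance,*
$$\mathbb EM_T\le\frac{8L\Delta}{\tau\lceil T/R\rceil}+7\sigma_G^2 .$$

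For $\gamma\ge2$, $\tau\ge1$ and $\sigma_G=0$, both bounds have order $L\Delta/(\tau+T\min\{\tau,\sqrt{\gamma\tau}\})$. For $\tau<1$, Theorem 1 gives $cL\Delta/T$. So $\tau=K$ is optimal, and we obtain the following.

**Corollary 1** (First Square-Root Law). *Let the workers use EF, with $\gamma\ge2$, $J=0$ and $\sigma_L=\sigma_G=0$. The best worst-case value of $\mathbb EM_T$, over all $\eta_L\le1/L$ and all admissible servers, is*
$$\Theta\Big(\frac{L\Delta}{K+T\min\{K,\sqrt{\gamma K}\}}\Big).$$

**Remark 1** (Comparison with CFedAvg). For $T\ge K$, the $1/T$ term of [1] can be improved by the factor $\min\{K,\sqrt{\gamma K}\}$ and no more. At a fixed local learning rate, compression does interact with local steps: it costs a factor $\sqrt{K/\gamma}$ once $K\ge\gamma$. Additional workers do not reduce this cost.

**2) Ad-Hoc Local Steps.** We now allow $J>0$. When $\sigma_L=\sigma_G=0$, the first round alone gives $M_T\le2L\Delta/\tau$, before any message is sent. With enough jitter, all later rounds gain at most a constant factor.

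**Theorem 3** (Second Square-Root Law). *There is a universal constant $C$ with the following property. Suppose that*
$$\tau_J\ge C\sqrt{\gamma\tau}.$$
*Then for every rule (1), every admissible server and every $T$, there is an instance on which $M_T\ge cL\Delta/\tau$.*

**Corollary 2** (Top-$k$). *Let $1\le k\le cd$ and $\tau_J\ge C\sqrt\tau$. For zero-respecting servers, the conclusion of Theorem 3 holds in $\mathbb R^d$ with the Top-$k$ compressor. In particular, it holds for CFedAvg with any global learning rate.*

**Remark 2** (The Learning-Rate Condition of CFedAvg). For $J=K$, the hypothesis of Theorem 3 reads $\eta_L\ge C^2\gamma/(LK)$. So with ad-hoc local steps, the condition $\eta_L\le1/(8LK_i)$ of [1] cannot be relaxed by more than a factor $\mathcal O(\gamma)$. For Top-$k$ with $k\le cd$, it cannot be relaxed by more than a constant factor.

The threshold in Theorem 3 has the right order.

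**Theorem 4** (EF21 below the Threshold). *There is a universal $\theta\in(0,1)$ with the following property. Let the workers use EF21, with $\gamma\ge2$, $\tau\ge1$ and $\sigma_L=\sigma_G=0$. Run Algorithm 1 with $R=\lceil\log_\gamma(\tau/\theta)\rceil$ and the random requests of Appendix A.5. On every instance,*
$$\mathbb EM_T\le\frac{L\Delta}{\tau}\Big(\frac8{\lceil T/R\rceil}+12\,\Phi\Big),\qquad \Phi=\Big(1+\frac{\theta\gamma}{\tau_J}\Big)^{-K/(2J)},$$
*where $\Phi=0$ if $J=0$.*

**Remark 3** (Sharpness). Put $\chi=\gamma\tau/\tau_J^2$. Theorem 3 applies when $\chi$ is below a constant. Conversely, Bernoulli's inequality gives $\Phi\le(1+\theta\chi)^{-1/2}$, and $\Phi\le e^{-\theta\chi/4}$ whenever $\tau_J\ge\theta\gamma$.

**Remark 4** (EF versus EF21). Take one noiseless worker, with $J=0$, $\gamma=2$, $\eta_L=1/L$ and $T\ge K\ge2$. Then EF21 attains $\mathcal O(\log K/(KT))$, while EF cannot beat $\Omega(1/(\sqrt K\,T))$. The equivalence found in [13] therefore does not extend to non-convex losses with local steps.

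**Remark 5** (Scope). Some restriction on the workers is necessary, since an unrestricted worker with $\sigma_G=0$ could solve the problem alone. The upper bounds use exact gradients, and their role is to show that the lower bounds are sharp. For $1<\gamma<2$, Theorems 1 and 2 match in $K$ and $T$ but differ by a factor $\mathcal O(1/(\gamma-1))$. The constants are not optimized.

### 4.3 Proof of the Main Results

*Proof Sketch for Theorem 1.* Apply Lemma 1 to a chain function, with $\mu\approx1/\tau$. In one round, the next coordinate of the chain moves by $\mathcal O(1)$, while $s$ moves by $\Omega(\sqrt\tau)$ wherever the server starts it. The compressor meets its SNR constraint by sending $s$ and withholding the new coordinate. EF needs $\Omega(\sqrt{\tau/\gamma})$ rounds to accumulate enough error to force that coordinate through.

*Proof Sketch for Theorem 3.* Apply Lemma 1 with $\mu\approx1/\gamma$, so that a round follows the gradient flow of $H$ for time $n\approx\tau/\gamma$. We construct $H$ so that this flow surrounds its starting point in every time window of length $C\sqrt n$. Such a window corresponds to a jitter of order $\sqrt{\gamma\tau}$. The environment can then stop each worker where its update opposes its accumulated error. The withheld part stays bounded and is never sent.

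Theorems 2 and 4 use the fact that gradient descent retains its progress when it is restarted with relative error $c/\sqrt\tau$.

## 5 Conclusion

Once local steps do more than the work of a single gradient step, their interaction with error feedback is governed by $\sqrt{\gamma K}$. This quantity limits the number of useful steps per round for the workers of CFedAvg. It is also the largest fluctuation in step counts that monotone linear feedback can tolerate. We leave open the exact dependence on $\gamma$ as $\gamma\to1$, the case of independent random step counts, and the case of randomized servers that are not zero-respecting.

## A Appendix: Proofs

### A.1 Proofs of the Lemmas

*Proof of Lemma 1.* (a) We have $|W''|\le2\pi G/P$, and the map $(w,s)\mapsto w-\rho s$ has squared norm $1+\rho^2\le2$. This gives the smoothness bound. The gaps agree because $W\ge0$ and the sum vanishes at $s=w/\rho$. The gradient bound follows from $\rho\nabla_w\phi+\nabla_s\phi=\rho\nabla H$ and the Cauchy–Schwarz inequality.

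(b) Fix $j$ and put $b^l=w_j^l-\rho s_j^l$. Then
$$b^{l+1}=Q(b^l)-h\,\partial_jH(w^l),\qquad Q(b)=b-h(1+\rho^2)W'(b).$$
The map $Q$ is nondecreasing because $h\le1/\Lambda$. Choose $b_+\in[b^0,b^0+P]$ with $W'(b_+)=G$. If $l<k$ and $b^l\le b_+$, then $b^{l+1}\le Q(b_+)+hG\le b_+$. Symmetrically, the sequence stays above a point $b_-\in[b^0-P,b^0]$ with $W'(b_-)=-G$.

Hence $\beta=(w^k-w^0)-\rho(s^k-s^0)$ satisfies $\|\beta\|_\infty\le P$. The identity used in (a) gives $\rho(w^k-w^0)+(s^k-s^0)=\rho v^k$. Solving these two equations yields (2). ∎

For $p=(p^w,p^s)\in\mathbb R^{2D}$, let $\mathcal C_\gamma(p)$ keep $p^s$ and zero out the longest suffix of $p^w$ whose squared norm is at most $\|p\|^2/\gamma$. This compressor is deterministic and positively homogeneous, and it has SNR $\gamma$.

**Lemma 2** (Scaling and Rotation). *Let $\phi:\mathbb R^{2D}\to\mathbb R$ be $\Lambda$-smooth with $\phi(0)-\inf\phi\le\Delta_0$. Let all workers use exact gradients of $\phi$, step size $h=\eta_LL/\Lambda$ and compressor $\mathcal C_\gamma$. Suppose the environment can keep $\|\nabla\phi\|^2\ge\epsilon_0$ at all local iterates of $T$ rounds, whenever the broadcasts are zero-respecting. Then every admissible server has an instance with $M_T\ge L\Delta\epsilon_0/(\Lambda\Delta_0)$.*

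*Proof.* Put $F_i(x)=f(x)=(L\lambda^2/\Lambda)\,\phi(x/\lambda)$, where $\lambda^2=\Lambda\Delta/(L\Delta_0)$. This function is $L$-smooth and has gap at most $\Delta$. Its squared gradient norms are those of $\phi$ multiplied by $L\Delta/(\Lambda\Delta_0)$. A run on $f$ with step size $\eta_L$ is $\lambda$ times a run on $\phi$ with step size $h$. This settles the zero-respecting case.

For a deterministic server, take $d=2D+T$ and a matrix $U\in\mathbb R^{d\times2D}$ with orthonormal columns. Use the loss $f(U^\top x)$ and the compressor $U\mathcal C_\gamma(U^\top p)+(I-UU^\top)p$, which has SNR $\gamma$. Each message equals $U$ times the message that the original instance produces for the broadcasts $U^\top x_t$.

Choose column $j$ of $U$ only when coordinate $j$ first appears in such a message. Make it orthogonal to the columns already chosen and to all broadcasts so far. Choose the remaining columns in the same way after the last round. The sequence $U^\top x_t$ is then zero-respecting, so the first case applies. ∎

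**Lemma 3** (Restarts). *Let $\tau\ge1$. For $j=0,\dots,\nu$, run $k_j\ge K$ exact gradient steps on $F_1$ from $z_j$, with iterates $z_{j,k}$ and endpoint $y_j$. Suppose $z_0=0$ and $z_{j+1}=y_j+r_j$. Define*
$$Z_j=\eta_L\sum_{k<k_j}\big(\|\nabla f(z_{j,k})\|^2+\sigma_G^2\big).$$
*Then $\|z_{j,k}-z_j\|^2\le2\eta_LkZ_j$ for $k\le k_j$, and*
$$\sum_{j\le\nu}Z_j\le4\Delta+4\eta_L\sigma_G^2\sum_{j\le\nu}k_j+38L\sum_{j<\nu}\|r_j\|^2 .$$

*Proof.* The first claim follows from Cauchy–Schwarz and $\|\nabla F_1\|^2\le2\|\nabla f\|^2+2\sigma_G^2$.

Since $\eta_L\le1/L$, one step changes $f$ by at most
$$-\eta_L\langle\nabla f,\nabla F_1\rangle+\tfrac{\eta_L}2\|\nabla F_1\|^2\le-\tfrac{\eta_L}2\|\nabla f\|^2+\tfrac{\eta_L}2\sigma_G^2 .$$
Thus $f(y_j)-f(z_j)\le-Z_j/2+\eta_Lk_j\sigma_G^2$.

Let $k_*=\lceil1/(\eta_LL)\rceil$, so that $k_*\le K$ and $1\le\eta_LLk_*\le2$. Average the inequality $\|\nabla f(z_j)\|^2\le2\|\nabla f(z_{j,k})\|^2+2L^2\|z_{j,k}-z_j\|^2$ over $k<k_*$. This gives
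$$\|\nabla f(z_j)\|^2\le\frac{2Z_j}{\eta_Lk_*}+4L^2\eta_Lk_*Z_j\le9LZ_j .$$
By smoothness and Young's inequality,
$$f(z_{j+1})-f(y_j)\le\langle\nabla f(z_{j+1}),r_j\rangle+\tfrac L2\|r_j\|^2\le\tfrac14Z_{j+1}+\tfrac{19}2L\|r_j\|^2 .$$
Sum the bounds on the runs and on the jumps, and use $f(y_\nu)-f(0)\ge-\Delta$. ∎

### A.2 Proof of Theorem 1

Write $\mathrm{prog}_a(w)$ for the largest $j$ with $|w_j|>a$, or $0$ if there is none. By [18, Eq. (15) and Lemma 2], for each $D$ there is a $152$-smooth $H:\mathbb R^D\to\mathbb R$ with these properties:

- **(H1)** $H(0)-\inf H\le12D$ and $\|\nabla H\|_\infty\le23$.
- **(H2)** $\partial_jH$ depends only on $w_{j-1},w_j,w_{j+1}$, and it vanishes for $j>\mathrm{prog}_{1/2}(w)+1$.
- **(H3)** If $j=\mathrm{prog}_1(w)+1\le D$, then $|\partial_jH(w)|>1$.

Apply Lemma 1 with
$$G=23,\qquad P=\tfrac1{1200},\qquad \Lambda=4\cdot10^5,\qquad \mu=\frac1{2\max\{1,\tau\}} .$$
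Put $R=\max\{1,\sqrt{\tau/\gamma}/\Lambda\}$ and $D=\lceil T/R\rceil$. We verify the hypothesis of Lemma 2. Note that $hK=\tau/\Lambda$.

**Step 1: The chain moves slowly.** For $k\le3K$ we have $\|\mu v^k\|_\infty\le69\mu\tau/\Lambda\le P$. By (2), every local run satisfies
$$\|w^k-w^0\|_\infty\le2P. \tag{3}$$

**Step 2: The gears move far.** Suppose $R>1$, so that $\tau>\Lambda^2$, and suppose $w_D^0=0$. Take $j$ from (H3) at $w^0$. By (H2) and (3), $\partial_jH$ changes by at most $152\sqrt3\cdot2P<1/2$ during the run. So for $k\ge K$ we have $|v_j^k|\ge\tau/(2\Lambda)\ge2P$.

Since $\mu/\rho=\sqrt{\mu(1-\mu)}\ge1/(2\sqrt\tau)$, equation (2) gives $|s_j^k-s_j^0|\ge\sqrt\tau/(8\Lambda)$. The normalized update therefore satisfies
$$\|g^s\|\ge\frac{\sqrt\tau}{24\Lambda K}. \tag{4}$$

**Step 3: Each coordinate takes at least $R$ rounds.** Say that a round is in stage $j$ if $j-1$ is the largest index of a $w$-coordinate that was nonzero in an earlier message. If there is no such coordinate, the round is in stage $1$.

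We claim that up to the end of stage $j$, all updates and messages vanish on the pairs $(w_l,s_l)$ with $l>j$. Argue by induction on rounds. A stage-$j$ broadcast vanishes on these pairs and on $w_j$. By (3), $|w_j|<1/2$ throughout the run. By (H2) and $W'(0)=0$, the later pairs stay at zero, which proves the claim.

Consequently the stage increases by at most one per round. Moreover, each worker's error has zero $w_j$-entry when stage $j$ begins.

Now suppose $R>1$, and consider the $r$-th round of a stage $j\le D$, with $r\le R$. The compressor never alters $s$, so $p^s=g^s$. By (3) and (4), every worker has
$$\sqrt\gamma\,|p^w_j|\le\sqrt\gamma\,\frac{2Pr}K\le\frac{\sqrt\tau}{600\Lambda K}\le\|p^s\| .$$
The later entries of $p^w$ vanish, so $\mathcal C_\gamma$ removes $p_j^w$. Hence each stage lasts at least $R$ rounds. This is trivially true when $R=1$ as well.

**Step 4: Conclusion.** All $T$ rounds lie in stages at most $D$, so $|w_D|\le2P$ at every local iterate. By (H3) and Lemma 1(a), $\|\nabla\phi\|^2\ge\mu$ there. Lemma 2 gives $M_T\ge L\Delta\mu/(12\Lambda D)$. The theorem follows from $D\le\max\{1,2T/R\}$. ∎

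### A.3 Proof of Theorem 2

Put $q=\gamma^{-1/2}$, $\kappa=\sqrt\gamma-1$ and $N=\lceil T/R\rceil$. The first $T$ rounds contain the first round of each of the epochs $0,\dots,N-1$. All second moments below are finite, by induction on rounds.

During epoch $j$, the update is constant and equals $(y_j-z_j)/K$. Since $\tilde\Delta_t=g_t+e_t-e_{t+1}$, we have $z_{j+1}=y_j+r_j$ with
$$r_j=\frac KR\big(e_{jR}-e_{(j+1)R}\big).$$

Let $\epsilon_j=K(\mathbb E\|e_{jR}\|^2)^{1/2}$ and $d_j=(\mathbb E\|y_j-z_j\|^2)^{1/2}$. Apply Definition 1 and Minkowski's inequality $R$ times, and use $\sum_{l=1}^Rq^l=(1-q^R)/\kappa$. This gives
$$\epsilon_{j+1}\le q^R\epsilon_j+(1-q^R)\,d_j/\kappa .$$
Since $\epsilon_0=0$, the triangle inequality in $\ell_2$ yields $\sum_j\epsilon_j^2\le\kappa^{-2}\sum_jd_j^2$. By the first claim of Lemma 3, $Ld_j^2\le2\tau\,\mathbb EZ_j$. Therefore
$$38L\sum_{j<N-1}\mathbb E\|r_j\|^2\le\frac{304\,\tau}{R^2\kappa^2}\sum_{j<N}\mathbb EZ_j\le\frac12\sum_{j<N}\mathbb EZ_j .$$
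Lemma 3 now gives $\sum_j\mathbb EZ_j\le8\Delta+8\eta_LKN\sigma_G^2$. The theorem follows because $Z_j\ge\eta_LK(M_T+\sigma_G^2)$. ∎

### A.4 Proof of Theorem 3

We use two classical results.

- **Assouad [20].** There are constants $D_0,C_0$ and a map $\alpha_0:\mathbb R\to\mathbb R^{D_0}$ with $|u-u'|^{1/2}\le\|\alpha_0(u)-\alpha_0(u')\|\le C_0|u-u'|^{1/2}$ for all $u,u'$.
- **Whitney–Glaeser [21].** Let $E\subset\mathbb R^D$ be closed. Suppose $H:E\to\mathbb R$ and $V:E\to\mathbb R^D$ satisfy
$$|H(w)-H(w')-\langle V(w'),w-w'\rangle|\le M\|w-w'\|^2,\qquad \|V(w)-V(w')\|\le M\|w-w'\| \tag{5}$$
on $E$. Then $H$ extends to a $C_DM$-smooth function on $\mathbb R^D$ with $\nabla H=V$ on $E$, where $C_D$ depends only on $D$.

**Lemma 4** (A Looping Curve). *There are universal constants $D$ and $B\ge1$ such that, for every $n\ge1$, some smooth unit-speed curve $\Gamma:\mathbb R\to\mathbb R^D$ with $\Gamma(0)=0$ has the following properties.*

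*(i) $\|\Gamma''\|,\|\Gamma'''\|\le B$, and $\|\Gamma(u)-\Gamma(u')\|\ge B^{-1}\min\{|u-u'|,|u-u'|^{1/2}\}$.*

*(ii) $\|\Gamma\|\le B\sqrt n$ on $[0,6n]$.*

*(iii) For every unit vector $\xi$, every subinterval of $[0,6n]$ of length $B\sqrt n$ contains a point $u$ with $\langle\xi,\Gamma(u)\rangle\le-22\sqrt n$.*

*Proof.* Convolve $\alpha_0$ with a smooth probability density supported on $[-1,1]$. The result is within $C_0$ of $\alpha_0$, and its first three derivatives are bounded. Append the two coordinates $A_0(\cos(u/A_0),\sin(u/A_0))$, where $A_0=16C_0^2$. Translate the resulting curve $\alpha$ so that $\alpha(0)=0$. Then $\|\alpha(u)\|\le C(1+|u|^{1/2})$ and
$$\|\alpha(u)-\alpha(u')\|\ge\tfrac12\min\{|u-u'|,|u-u'|^{1/2}\}. \tag{6}$$
For $|u-u'|\le A_0$, inequality (6) comes from the circle. Otherwise it comes from the first $D_0$ coordinates.

Put $D=D_0+5$ and define the closed loop
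$$\Omega(u)=\big(\cos u-\cos2u,\ \sin u,\ \sin2u,\ \dots,\ \sin(D-1)u\big).$$
Its coordinates are linearly independent and have mean zero. By compactness, there is $c_1>0$ with $\min_u\langle\xi,\Omega(u)\rangle\le-c_1$ for all unit $\xi$.

The first three coordinates of $\Omega$ embed the circle smoothly. Indeed, $(\sin u,\sin2u)$ has nonzero derivative and identifies only $u=0$ with $u=\pi$, and the first coordinate separates these two points. So every increment of $\Omega$ is at most $C$ times the increment of its first three coordinates.

For a constant $A$ to be chosen, set
$$\Gamma_0(u)=A\sqrt n\,\Omega(u/\sqrt n)+(0,0,0,\alpha(u)).$$
By the previous paragraph, $\|\alpha(u)-\alpha(u')\|\le C\|\Gamma_0(u)-\Gamma_0(u')\|$, with $C$ independent of $A$ and $n$. Thus $\Gamma_0$ satisfies (6) with a constant $c_2$, independent of $A$ and $n$, in place of $1/2$. In particular, its speed is at least $c_2$.

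On $[0,6n/c_2]$ we have $\|\alpha\|\le C_1\sqrt n$. Choose $A=(C_1+22)/c_1$. On this range, $\Gamma_0$ satisfies (ii), and it satisfies (iii) with intervals of length $2\pi\sqrt n$. Its first three derivatives are bounded uniformly in $n\ge1$. Reparametrizing by arc length changes only the constants. ∎

We now prove the theorem. Let $n\ge1$; its value is fixed in Step 2.

**Step 1: A valley along the curve.** Let $r_0\le1/2$ be a small universal constant, and suppose $\mathrm{dist}(w,\Gamma)<4r_0$. By (i), the parameters of any two nearest points differ by at most $8Br_0$. Between them, the function $u\mapsto\frac12\|w-\Gamma(u)\|^2$ has second derivative at least $1/2$. So the nearest point $\Gamma(\vartheta(w))$ is unique. The implicit function theorem gives
$$\nabla\vartheta(w)=\frac{\Gamma'(\vartheta)}{1-\langle w-\Gamma(\vartheta),\Gamma''(\vartheta)\rangle}.$$
For small $r_0$, we have $0.9\le\|\nabla\vartheta\|\le1.1$ and $\|\nabla^2\vartheta\|\le C$. On this tube, define
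$$H(w)=-\vartheta(w)+\tfrac12\|w-\Gamma(\vartheta(w))\|^2,\qquad\text{so that}\qquad \nabla H=-\nabla\vartheta+(w-\Gamma(\vartheta)).$$
The two terms of $\nabla H$ are orthogonal. Hence $0.9\le\|\nabla H\|\le2$, and also $\|\nabla^2H\|\le C$.

Keep these values and gradients on
$$E_1=\{w:\ \mathrm{dist}(w,\Gamma)\le r_0,\ -1\le\vartheta(w)\le6n+1\}.$$
Prescribe value and gradient zero on $E_2=\{w:\|w\|\ge(B+3)\sqrt n\}$. Condition (5) holds on $E_1\cup E_2$ with a universal $M$, by the following three cases.

- If $w,w'\in E_1$ and $\|w-w'\|\le r_0$, the segment between them lies in the wider tube, and Taylor's theorem applies.
- If $w,w'\in E_1$ and $\|w-w'\|>r_0$, their nearest points are at most $3\|w-w'\|$ apart. By (i), $|\vartheta(w)-\vartheta(w')|\le1+9B^2\|w-w'\|^2$. Together with $\|\nabla H\|\le2$, this gives (5).
- If $w\in E_1$ and $w'\in E_2$, then $\|w-w'\|\ge\sqrt n$ by (ii), while $|H(w)|\le8n$ and $\|\nabla H(w)\|\le2$.

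We obtain an $\ell$-smooth $H$ on $\mathbb R^D$, with $\ell$ universal. Since $H$ and $\nabla H$ vanish on $E_2$, smoothness gives $H(0)-\inf H\le Cn$.

**Step 2: Local runs follow the valley.** Apply Lemma 1 with $G=2$, a small universal $P\le r_0/(2\sqrt D)$, and
$$\Lambda=\ell+8\pi/P,\qquad \rho=\frac1{2B_1\sqrt\gamma},\qquad B_1=(B+1)^2 .$$
With $h$ as in Lemma 2, put $\epsilon=\mu h\le P$ and $n=\epsilon K=\mu\tau/\Lambda$. Since $\mu\ge c/\gamma$, the hypothesis $\tau_J\ge C\sqrt{\gamma\tau}$ ensures that
$$\epsilon J=\mu\tau_J/\Lambda\ge2B\sqrt n. \tag{7}$$
As $J\le K$, this also implies $n\ge1$.

Consider a local run with $w^0=0$ and arbitrary $s^0$. Put $\bar w^k=\mu v^k$ and $\vartheta_k=\vartheta(\bar w^k)$. We claim that for $k\le3K$,
$$\mathrm{dist}(\bar w^k,\Gamma)\le r_0/2,\qquad w^k\in E_1,\qquad \vartheta_k-\vartheta_{k-1}\in[\epsilon/2,\,2\epsilon]\ \text{ if }k\ge1. \tag{8}$$

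This is clear for $k=0$. Suppose it holds up to some $k<3K$. Then $\bar w^k\in E_1$, and (2) gives $\|w^l-\bar w^l\|\le\sqrt DP\le r_0/2$ for all $l\le k+1$. Therefore
$$\bar w^{k+1}=\bar w^k-\epsilon\nabla H(w^k)=\bar w^k+\epsilon\nabla\vartheta(\bar w^k)-\epsilon\big(\bar w^k-\Gamma(\vartheta_k)\big)+\mathcal O(\epsilon P).$$
Compare this point with
$$\Gamma\big(\vartheta_k+\epsilon\|\nabla\vartheta(\bar w^k)\|\big)=\Gamma(\vartheta_k)+\epsilon\nabla\vartheta(\bar w^k)+\mathcal O(\epsilon^2).$$
This comparison and a Taylor expansion of $\vartheta$ give
$$\mathrm{dist}(\bar w^{k+1},\Gamma)\le(1-\epsilon)\frac{r_0}2+C\epsilon P,\qquad \vartheta_{k+1}-\vartheta_k=\epsilon\|\nabla\vartheta(\bar w^k)\|^2+\mathcal O(\epsilon P).$$
For small $P$, these are the first and third parts of (8). They imply $\vartheta_{k+1}\in[0,6n]$, and then $w^{k+1}\in E_1$. This proves the claim.

By (2) and (8), both $w^k$ and $\rho(s^k-s^0)$ lie within $r_0\le1/2$ of $\Gamma(\vartheta_k)$.

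**Step 3: Two candidate step counts.** Fix a unit vector $\xi$ and a request $\bar K$. By (7) and (8), as $k$ ranges over $[\bar K,\bar K+J]$, the values $\vartheta_k$ cross an interval of length at least $B\sqrt n$ in increments of at most $1$.

Apply (iii) to $\xi$ and to $-\xi$. By continuity, $\langle\xi,\Gamma\rangle$ takes both values $-4\sqrt n$ and $-22\sqrt n$ on this interval. For each of these two points, choose $k$ so that $w^k$ and $\rho(s^k-s^0)$ lie within $1\le\sqrt n$ of it.

Let $g$ be the normalized update for such a $k$, and recall that $K/k\in[1/3,1]$. For the first choice, both $\langle\xi,Kg^w\rangle$ and $\langle\xi,K\rho g^s\rangle$ lie in $[-5\sqrt n,-\sqrt n]$. For the second choice, both are at most $-7\sqrt n$. So we have two candidates with the following properties:

- **(C1)** Each satisfies $\langle\xi,Kg^w\rangle\le-\sqrt n$ and $\|Kg^w\|\le(B+1)\sqrt n$.
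- **(C2)** Their vectors $Kg^s$ are at least $2\sqrt n/\rho$ apart.

**Step 4: No message reveals $w$.** We argue by induction on $t$. Suppose all earlier messages have zero $w$-part. Then so does the broadcast, and Steps 2 and 3 apply. We treat each worker separately.

Let $S_t=K\sum_{r<t}g_r^w$. Take $\xi=S_t/\|S_t\|$, or any unit vector if $S_t=0$. By (C1), either candidate gives
$$\|S_{t+1}\|^2\le\|S_t\|^2-2\sqrt n\,\|S_t\|+B_1n .$$
The norm therefore does not grow when $\|S_t\|\ge B_1\sqrt n/2$. Otherwise it grows by at most $(B+1)\sqrt n\le B_1\sqrt n/2$. Hence $\|S_r\|\le B_1\sqrt n$ for all $r\le t+1$. Summation by parts in (1) gives
$$\|Kp_t^w\|=\Big\|a_{t,t}S_{t+1}-\sum_{r=1}^t(a_{t,r}-a_{t,r-1})S_r\Big\|\le2a_{t,t}B_1\sqrt n. \tag{9}$$

The vector $p_t^s$ equals $a_{t,t}g_t^s$ plus a term fixed by the past. By (C2), one of the two candidates gives
$$\|Kp_t^s\|\ge a_{t,t}\sqrt n/\rho\ge\sqrt\gamma\,\|Kp_t^w\| .$$
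The environment selects this candidate. Then $\mathcal C_\gamma$ removes all of $p_t^w$, which completes the induction.

All local iterates thus have $w\in E_1$, where $\|\nabla\phi\|^2\ge0.81\mu$. The gap of $\phi$ is at most $Cn=C\mu\tau/\Lambda$. Lemma 2 gives $M_T\ge cL\Delta/\tau$. ∎

*Proof of Corollary 2.* Assume $d\ge4Dk$, and use the construction above with $\rho=1/(4B_1\sqrt D)$. Replace $\phi$ by $\phi(U^\top x)$, where the $2D$ columns of $U$ are normalized indicators of disjoint blocks of $2k$ coordinates. Each update then consists of $2k$ copies of $g/\sqrt{2k}$.

Only the choice between the two candidates changes. If $a_{t,t}=0$, the $w$-blocks of $p_t$ vanish and either candidate works. Otherwise put $A_t=2a_{t,t}B_1\sqrt n/(K\sqrt{2k})$. By (9), all entries of $p_t$ in the $w$-blocks have magnitude at most $A_t$.

By (C2), for each of the $2k$ copies of $s$, some candidate gives that copy norm at least $2\sqrt DA_t$. That copy then has an entry of magnitude at least $2A_t$. One of the two candidates does this for at least $k$ copies. With that candidate, Top-$k$ selects no entry of the $w$-blocks. Rescaling as in Lemma 2 finishes the proof. ∎

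### A.5 Proof of Theorem 4

If $\tau_J^2>\theta\gamma\tau$, then $\Phi\ge e^{-1/2}$, and the claim follows from $M_T\le2L\Delta/\tau$. So assume $\tau_J^2\le\theta\gamma\tau$.

**The requests.** Define $\lambda\in[0,1)$ by $\lambda^{-J}=1+\theta\gamma/\tau_J$, with $\lambda=0$ if $J=0$. Then $\Phi=\lambda^{K/2}$. At the start of epoch $j$, the server draws a fresh integer $\tilde K_j\ge K$ with $\mathbb P(\tilde K_j\ge K+l)=\lambda^l$ for $l\ge1$. It requests $\min\{\tilde K_j,2K\}$ steps.

Put $N=\lceil T/R\rceil$. Let $\nu$ be the first $j$ with $\tilde K_j>2K$, capped at $N-1$. We apply Lemma 3 to the epochs $j\le\nu$. For $j<\nu$, let $k_j\ge\tilde K_j$ be the step count in the last round of epoch $j$. For the analysis only, let the final run have $k_\nu=\tilde K_\nu$ steps. Define
$$Y=\mathbb E\sum_{j\le\nu}Z_j,\qquad X=L\,\mathbb E\sum_{j<\nu}\|r_j\|^2 .$$
Both are finite, because the broadcasts have finite second moments and $Z_j\le2(f(z_j)-\inf f)$. Lemma 3 gives $Y\le4\Delta+38X$.

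**The jitter window is typically short in distance.** Along the gradient descent trajectory from $z_j$, put
$$\bar Z_j=\eta_L\sum_{k<\tilde K_j}\|\nabla f(z_{j,k})\|^2\le Z_j,\qquad V_j=\eta_L\sum_{\tilde K_j\le k<\tilde K_j+J}\|\nabla f(z_{j,k})\|^2 .$$
For $J\ge1$ and every $k$,
$$\mathbb P(k-J<\tilde K_j\le k)\le(\lambda^{-J}-1)\,\mathbb P(\tilde K_j>k).$$
The point $z_j$ and the event $\{j\le\nu\}$ are determined before $\tilde K_j$ is drawn. Hence
$$\frac{\tau_J}\gamma\,\mathbb E\sum_{j\le\nu}V_j\le\theta Y. \tag{10}$$
This holds trivially when $J=0$.

**The restart errors are small.** Fix $j<\nu$ and put $\bar g=(z_{j,\tilde K_j}-z_j)/\tilde K_j$, so that $K\|\bar g\|\le\sqrt{2\tau\bar Z_j/L}$. In every round $t$ of the epoch,
$$g_t-\bar g=\frac{z_{j,K_t}-z_{j,\tilde K_j}}{K_t}-\frac{K_t-\tilde K_j}{K_t}\,\bar g .$$
By Cauchy–Schwarz,
$$K\|g_t-\bar g\|\le u_j:=\sqrt{\tau_JV_j/L}+\frac JK\sqrt{2\tau\bar Z_j/L}.$$

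The compression error in round $t$ is $g_t-\hat g_t$. In the first round of the epoch, $K\|p_t\|\le K\|\hat g_{t-1}\|+K\|\bar g\|+u_j$, where
$$K\|\hat g_{t-1}\|\le\|z_j-z_{j-1}\|\le\sqrt{3\tau Z_{j-1}/L}+\|r_{j-1}\| .$$
Quantities with index $-1$ are zero. In each later round, $p_t=(g_{t-1}-\hat g_{t-1})+(g_t-g_{t-1})$, and $K\|g_t-g_{t-1}\|\le2u_j$. In the last round, $r_j=-K_t(g_t-\hat g_t)$, with $K_t\le3K$.

Let $\mathbb E_j$ condition on the history up to and including the draw of $\tilde K_j$. Applying Definition 1 and Minkowski's inequality $R$ times gives
$$\big(\mathbb E_j\|r_j\|^2\big)^{1/2}\le3\gamma^{-R/2}\Big(\sqrt{3\tau Z_{j-1}/L}+\|r_{j-1}\|+\sqrt{2\tau\bar Z_j/L}\Big)+\frac{6u_j}{\sqrt\gamma-1}.$$
Now use $\gamma^{-R}\le\theta/\tau\le\theta$, $(\sqrt\gamma-1)^2\ge\gamma/12$ and $\tau_J^2\le\theta\gamma\tau$. We obtain
$$L\,\mathbb E_j\|r_j\|^2\le C\theta\big(\bar Z_j+Z_{j-1}+L\|r_{j-1}\|^2\big)+C\,\frac{\tau_J}\gamma V_j ,$$
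with $C$ independent of $\theta$. The event $\{j<\nu\}$ is determined by the conditioning. Summing over $j<\nu$ and using (10) gives $X\le C\theta(3Y+X)$. For a small universal $\theta$, this implies $38X\le Y/2$, and so $Y\le8\Delta$.

**Conclusion.** The first $K$ steps of every epoch $j\le\nu$ are actually performed. Hence
$$\mathbb E[(\nu+1)M_T]\le\frac{Y}{\eta_LK}\le\frac{8L\Delta}{\tau}.$$
For an integer $1\le N'\le N$, a union bound gives $\mathbb P(\nu+1<N')\le N'\lambda^K$. Since $M_T\le2L\Delta/\tau$ always,
$$\mathbb EM_T\le\frac{L\Delta}\tau\Big(\frac8{N'}+2N'\Phi^2\Big).$$
Take $N'=\min\{N,\lceil1/\Phi\rceil\}$, or $N'=N$ if $\Phi=0$. The expression in parentheses is then at most $8/N+12\Phi$. ∎
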